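# ON THE LIMITS OF LOCAL DOMINANCE TESTS FOR THE TWO-MACHINE FLOW-SHOP PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibaraki (1977) presented the Johnson algorithm for the two-machine flow-shop problem as a branch-and-bound algorithm $A$ whose dominance test keeps the number $T(A)$ of decomposed partial problems at most $n-1$. We show that the relation used there is not a dominance relation, and determine how well a correct substitute can perform. The substitutes considered are *local*: like the original, they compare two partial schedules by looking only at the jobs in them.

With Ibaraki's branching scheme and lower bounding function, and with any search strategy allowed, the best worst-case value of $T(A)$ is exactly $2^n-n-1$. For independent processing times uniform on $[0,1]$, the best mean value is asymptotic to $\frac12e^{\sqrt n-1/8}$ if only partial schedules of equal length are compared, as in the original. If different lengths may be compared, it lies between $\Omega(n^2/\log n)$ and $O(n^2)$.

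## 1. Introduction

A branch-and-bound algorithm has two standard ways to discard a partial problem $Q$. The lower bound test compares an estimate $g(Q)$ of its optimal value $f(Q)$ with the best solution found so far. The dominance test [7, 10] finds another generated partial problem $P$ which is known to satisfy $f(P)\le f(Q)$. Efficiency is measured by the number $T(A)$ of partial problems which survive both tests and are decomposed, or by its mean $\bar T(n)$ over problems of size $n$.

Ibaraki [6] gave conditions under which $\bar T(n)$ is exponential without the dominance test. He then offered two examples in which this test reduces it to $n-1$: the Dijkstra algorithm, and the Johnson algorithm [9] for the two-machine flow shop. The second example suggests that pairwise comparison of partial problems is as strong as the interchange argument of scheduling theory. The relation proposed for it, however, does not imply $f(P)\le f(Q)$ (Example 2.1 below).

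A trivial repair is to solve the problem first, and to let the prefixes of an optimal sequence dominate all other nodes of the same depth. To exclude this, we keep the essential feature of the proposed relation, namely that two partial schedules are compared through their own jobs only. We call such a test local.

The first purpose of this paper is to prove that no local test attains the bound $n-1$. With the lower bounding function of [6], there is an instance on which every local test leaves $2^n-n-1$ nodes to be decomposed. Thus nothing is gained in the worst case over dynamic programming across subsets [4].

The second purpose is to find the best mean performance for uniform processing times. If the compared nodes have the same depth, as in [6], the optimum is
$$\bar T(n)=\left(\tfrac12+o(1)\right)e^{\sqrt n-1/8}.$$
The stronger machine-based bound of Ignall and Schrage [8] improves this by at most a polynomial factor. In contrast, allowing a node to dominate deeper nodes reduces the mean to $O(n^2)$. With the lower bounding function of [6], this is optimal within a logarithmic factor. These results concern the power of the dominance test, since the scheduling problem itself is solved by sorting.

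Exponential lower bounds for enumeration with dominance were obtained by Chvátal [3] for the knapsack problem. Alekhnovich et al. [1] proved lower bounds in a general backtracking model, and the idea of choosing the unseen part of the input adversarially is taken from that line of work. For three-machine flow shops, Shang et al. [12] bound the number of undominated orders of a fixed job set. With two machines one order per set suffices, so our question is about comparisons between different job sets. We know of no earlier lower bound for it. The count in Section 5 is a variant of the count of increasing subsequences by Lifschitz and Pittel [11]. The upper bound in Section 7 is related to the bounds on random Pareto sets in [2].

## 2. Branch-and-Bound Algorithm

An instance is a set $J$ of $n\ge2$ labeled jobs. Job $j$ has processing times $a_j,b_j\ge0$ on the two machines, and *weight* $w_j=a_j-b_j$. For a set or sequence of jobs, $a(\cdot)$, $b(\cdot)$ and $w(\cdot)$ denote sums. For a sequence $P$ of distinct jobs, $J(P)$ is its set of jobs. The *term* of job $j$ in $P$ is
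$$w(\text{jobs before }j)+a_j=w(\text{jobs up to and including }j)+b_j. \tag{2.1}$$
Let $M(P)$ be the largest term, or $0$ if $P$ is empty. Then $M(P)\ge\max\{0,w(P)\}$, and the second machine finishes $P$ at time $b(P)+M(P)$.

A job is *early* if $w_j\le0$, and *late* otherwise. The set of early jobs is denoted by $N$. The *Johnson order* $\prec$ lists the early jobs by increasing $a_j$ and then the late jobs by decreasing $b_j$, with ties broken by labels. A sequence in this order is *sorted*. Johnson's theorem [9] states that the sorted order minimizes $M$ among all orders of a given set.

As in [6], the nodes of the branching tree are the sequences of length at most $n-1$. The root $P_0$ is empty, a son is formed by appending a job, and the nodes of length $n-1$ are *bottom nodes*. A node counts as its own ancestor and descendant. We have
$$f(P)=b(J)+\min\{M(\pi)\mid \pi\text{ is an order of }J\text{ beginning with }P\}.$$
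The lower bounding function of [6] and the machine-based bound are, on non-bottom nodes,
$$g_0(P)=b(P)+M(P),\qquad g_1(P)=\max\Big\{b(J)+M(P),\ a(J)+\min_{j\notin J(P)}b_j\Big\}.$$
Assumptions such as $g\le g_0$ always refer to non-bottom nodes.

We seek one optimal solution. Accordingly (cf. [6, 7]), a *dominance relation* is a partial ordering $D$ of the nodes with the following properties.

(i) $PDQ$ implies $f(P)\le f(Q)$.

(ii) If $PDQ$, then for each descendant $Q'$ of $Q$ some descendant $P'$ of $P$ satisfies $P'DQ'$.

(iii) The directed graph with arcs from each node to its sons, and from $Q$ to $P$ whenever $PDQ$ and $P\ne Q$, has no cycle.

Condition (iii) prevents circular eliminations, such as a node eliminating all its own sons. It is automatic if $D$ relates only nodes of equal depth.

Algorithm $A$ starts from $P_0$ and tests the generated nodes in an order given by an arbitrary search function. Let $z$ be the best value of a bottom node tested so far, initially $\infty$. A tested node $Q$ is terminated if it is a bottom node, if $g(Q)\ge z$, or if $PDQ$ for another generated node $P$. Otherwise it is *decomposed*, that is, all its sons are generated.

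A *local rule* is a set $R$ of ordered pairs of job sequences, specified together with their processing times and without reference to an instance. On any instance, let $D$ be the reflexive and transitive closure of the pairs in $R$ whose two members are nodes. The rule is *valid* if this $D$ is a dominance relation on every instance. It is *level* if the two members of each pair have equal length. We call $A$ a *local algorithm* if it uses a valid local rule, and a *level algorithm* if that rule is also level. The search function may use all the data of the instance.

**Example 2.1.** Relation (6.1) of [6] declares $PDQ$ when the two nodes have equal depth, they force opposite orders on exactly one pair $j,k$ (with $j$ first in $P$), and $\min\{a_j,b_k\}<\min\{a_k,b_j\}$. This is a level rule. Take
$$(a_1,b_1)=(3,4),\qquad(a_2,b_2)=(2,1),\qquad(a_3,b_3)=(1,5).$$
The rule makes the node $(1)$ dominate the node $(2)$. But $f((1))\ge b(J)+a_1=13$, whereas the order $2,3,1$ has makespan $12$. Hence (i) fails. The procedure in [6] still finds the Johnson sequence, but its eliminations are not justified by a dominance relation.

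## 3. A Lower Bound for T(A)

Our lower bounds rest on two lemmas. The first plays the role of Theorem 6.4 of [6].

**Lemma 3.1.** Let $\mathcal C$ be a set of non-bottom nodes containing $P_0$, such that

(a) $Q\in\mathcal C$ and $PDQ$ imply $P\in\mathcal C$;

(b) $g(P)<f(P_0)$ for all $P\in\mathcal C$.

Then $A$ decomposes a node of $\mathcal C$ which has no son in $\mathcal C$.

**Proof:** By (iii), some generated node $Q\in\mathcal C$ has no arc to another generated node of $\mathcal C$. By (a), it is not terminated by dominance. By (b) and $z\ge f(P_0)$, it is not terminated by the lower bound test. Thus all its sons are generated, and none of them can belong to $\mathcal C$. □

Under breadth-first search, $z=\infty$ until all non-bottom nodes have been tested. Condition (b) is then unnecessary, and all our lower bounds hold for every $g$.

Let $P,Q$ be sequences of jobs from a set $V$. The pair $(P,Q)$ is *stable in $V$* if $f(P)\le f(Q)$ in every instance obtained by adding one job to $V$. For a valid local rule $R$, the definition gives two facts.

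- Every $(P,Q)\in R$ is stable in $J(P)\cup J(Q)$.
- If $PDQ$ holds in an instance $V$, then $(P,Q)$ is stable in $V$, because the chain of pairs joining them survives the addition of a job.

For a set $U$ of jobs and $y\ge0$, define
$$\Phi_U(y)=\min_\rho\ \max\Big\{y-w(\rho),\ \max_{i\in J(\rho)}\big[b_i-w(\text{jobs after }i\text{ in }\rho)\big]\Big\}, \tag{3.1}$$
where $\rho$ ranges over the sequences of distinct jobs of $U$, including the empty one. We have
$$\Phi_U(y)\ge y-w(\{i\in U\mid i\text{ is late and }b_i<y\}). \tag{3.2}$$
Indeed, if $\rho$ contains a late job with $b_i\ge y$, use the entry in (3.1) of the last such job. Otherwise use $y-w(\rho)$.

**Lemma 3.2.** If $(P,Q)$ is stable in $V$, then $M(P)\le M(Q)$ and
$$\Phi_{V-J(P)}(y)\le\Phi_{V-J(Q)}(y)\quad\text{for all }y\ge0.$$

**Proof:** First add a job with times $(0,K)$, where $K$ is large. If it is placed just after $P$, its term is $w(P)\le M(P)$ and all later terms are negative. Hence $f(P)=b(V)+K+M(P)$, and likewise for $Q$.

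Next add instead a job $e$ with times $(K,y)$, and put $W=w(V)+K-y$. In a complete sequence, the term of a job $i$ is $W+b_i-w(\text{jobs after }i)$. The terms before $e$ do not depend on $K$, while the term of $e$ tends to infinity with $K$. Minimizing over the part $\rho$ after $e$ gives, for large $K$,
$$f(P)=b(V)+y+W+\Phi_{V-J(P)}(y),$$
and likewise for $Q$. □

Since $\Phi_U(0)=0$ for every $U$, the added job $(K,0)$ makes $f(P)=f(Q)$. Thus the strict form of (i), used in [6] when all optimal solutions are sought, admits no nontrivial local rule.

## 4. Exponential Growth of T(A)

The next theorem applies to every local algorithm. More generally, it allows $D$ to inspect the whole instance, provided that its conclusions remain true when one more job arrives.

**Theorem 4.1.** Consider the instance
$$b_j=(n+j)2^n,\qquad a_j=b_j+2^{j-1}\qquad(j=1,\dots,n).$$
Suppose that every pair with $PDQ$ is stable in $J$. For any search function, $T(A)\ge2^n-n-1$ if $g\le g_0$, and $T(A)\ge2^{n-1}-1$ if $g\le g_1$.

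**Proof:** Write $[t]=\{1,\dots,t\}$ and let $y=b_t+2^n$. Since $w(J)<2^n$, taking any order of $U\cap[t]$ as $\rho$ shows that equality holds in (3.2):
$$\Phi_U(y)=y-w(U\cap[t]).$$
By Lemma 3.2, $PDQ$ therefore implies
$$w(J(P)\cap[t])\le w(J(Q)\cap[t])\qquad(t=1,\dots,n).$$
If $t\in J(P)-J(Q)$, the left side is at least $2^{t-1}$ and the right side is smaller. Hence $PDQ$ implies $J(P)\subseteq J(Q)$.

For a set $S$ with $|S|\le n-2$, let $\mathcal C=\{P\mid J(P)\subseteq S\}$. Condition (a) of Lemma 3.1 has just been proved. Any two jobs need more than $b_n$ time in total on the first machine, so for $P\in\mathcal C$,
$$g_0(P)\le a(P)+b_n<a(J)\le f(P_0).$$
Thus, if $g\le g_0$, a node with job set exactly $S$ is decomposed. There are $2^n-n-1$ such sets.

If also $n\notin S$, then for $P\in\mathcal C$,
$$g_1(P)\le b(J)+w(J)+b_{n-1}<b(J)+b_n\le f(P_0).$$
There are $2^{n-1}-1$ such sets. □

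## 5. Dominance Test within a Depth

For late jobs, write $j\unlhd k$ if $b_j\ge b_k$ and $w_j\le w_k$. A set $I$ of late jobs is an *ideal* if $k\in I$ and $j\unlhd k$ imply $j\in I$. Let $Z$ be the number of ideals. We show that a level algorithm must visit nearly all of them. This is the only lower bound argument in which condition (ii) is used.

**Lemma 5.1.** Let $(P,Q)$ belong to a valid level rule. For every late job $j\in J(P)-J(Q)$, there is a late job $k\in J(Q)-J(P)$ with $j\unlhd k$.

**Proof:** Consider the instance $V=J(P)\cup J(Q)$. Both $P$ and $Q$ are nodes of it, since they have equal length and different job sets. Let $Q'$ be a descendant of $Q$ omitting only $j$. By (ii), $P'DQ'$ for a descendant $P'$ of $P$. This node omits exactly one job $k$, and $k\in J(Q)-J(P)$.

Apply Lemma 3.2 to $(P',Q')$ with $y=a_j$. It gives
$$\min\{a_j,\ \max\{a_j-w_k,\ b_k\}\}=\Phi_{\{k\}}(a_j)\le\Phi_{\{j\}}(a_j)=b_j.$$
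Since $a_j>b_j$, we obtain $b_k\le b_j$ and $w_k\ge w_j>0$. □

**Theorem 5.2.** If all $b_j>0$, every level algorithm with $g\le g_0$ satisfies $T(A)\ge Z-n-1$.

**Proof:** Let $S=N\cup I$, where $I$ is an ideal and $|S|\le n-2$. At most $n+1$ ideals are excluded by this restriction.

If $(P,Q)$ belongs to the rule and $J(Q)=S$, then $J(P)=S$. Indeed, a job in $J(P)-S$ would be late, and Lemma 5.1 would put it in $I$. By induction along a chain of pairs, the same conclusion holds when $PDQ$.

Let $Q_S$ be the sorted order of $S$, and let $\mathcal C$ consist of all ancestors of nodes $P$ with $PDQ_S$. By (ii) and transitivity, $\mathcal C$ satisfies condition (a) of Lemma 3.1. Its members without a son in $\mathcal C$ have job set $S$. By Lemma 3.2,
$$J(P)\subseteq S\quad\text{and}\quad M(P)\le M(Q_S)\qquad\text{for }P\in\mathcal C. \tag{5.1}$$
The sequence $Q_S$ arises from the sorted order of $J$ by deleting late jobs, which increases no term. Hence, for $P\in\mathcal C$,
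$$g_0(P)\le b(S)+M(Q_S)\le f(P_0)-b(J-S)<f(P_0).$$
By Lemma 3.1, a node with job set $S$ is decomposed. □

In the *uniform model*, all $2n$ processing times are independent and uniform on $[0,1]$. Ties have probability zero and are ignored. The pair $(b_j,w_j)$ has density $1$ on its support.

**Lemma 5.3.** In the uniform model,
$$\mathbf EZ=\sum_{r=0}^n\frac{n(n-1)\cdots(n-r+1)}{(2r)!}=\left(\tfrac12+o(1)\right)e^{\sqrt n-1/8}.$$

**Proof:** Through their maximal elements, ideals correspond bijectively to antichains of $\unlhd$. An antichain of size $r$ can be numbered in exactly one way so that
$$0<b_1<\dots<b_r,\qquad0<w_1<\dots<w_r,\qquad b_r+w_r\le1.$$
The $2r$ successive increments range over a simplex of volume $1/(2r)!$. This proves the first equality.

The sum equals $\cosh\sqrt n$ times the mean of $\prod_{i<r}(1-i/n)$, where $2r$ is a Poisson variable with parameter $\sqrt n$, conditioned to be even. The product lies in $[0,1]$. Since $r/\sqrt n\to1/2$ in probability, the product tends to $e^{-1/8}$ in probability, and hence in mean. □

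**Example 5.1.** The growth is not caused by rare instances or by the particular distribution. Let the processing times be independent, with a common density which is at least $\kappa>0$ on an interval $[\alpha,\alpha+\gamma]$. Put $t=\lfloor\sqrt n\rfloor$, and consider the squares
$$\frac{(i-1)\gamma}{2t}<b-\alpha<\frac{i\gamma}{2t},\qquad\frac{(i-1)\gamma}{2t}<w<\frac{i\gamma}{2t}\qquad(i=1,\dots,t).$$
Each contains a job with probability at least $1-e^{-\kappa^2\gamma^2/4}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $\Omega(\sqrt n)$ squares are occupied with probability tending to one. One job from each occupied square gives an antichain, and all its subsets are antichains. Thus every level algorithm with $g\le g_0$ has $T(A)\ge2^{\Omega(\sqrt n)}$ with probability tending to one.

## 6. Upper Bound for T(A)

We now construct one rule which matches both Theorem 4.1 and Theorem 5.2. Let $R^*$ consist of the pairs $(P,Q)$ of equal length such that $P$ lexicographically precedes $Q$ with respect to $\prec$, and one of the following holds.

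(L1) $J(P)=J(Q)$ and $M(P)\le M(Q)$.

(L2) $J(P)$ arises from $J(Q)$ by replacing $k$ with $j$, where $w_j\le w_k$, $b_j\ge b_k$ and $M(P)\le M(Q)$.

(L3) $J(P)$ arises from $J(Q)$ by replacing $k$ with an early job $j$, and $M(Pk)\le M(Q)$.

Let $A^*$ use $R^*$, $g_0$ and breadth-first search. A node is *minimal* if no other node dominates it.

**Lemma 6.1.** The rule $R^*$ is valid, and $A^*$ decomposes only minimal nodes.

**Proof:** Given $(P,Q)\in R^*$ and $i\notin J(Q)$, we find an extension of $P$ which forms a pair in $R^*$ with $Qi$. The lexicographic condition is always inherited.

In case (L1), use $Pi$.

In case (L2) with $i\ne j$, the sequence $Pi$ satisfies (L2), because $w(P)\le w(Q)$. If $i=j$, then $Pk$ satisfies (L1), because its last term is $w(Q)+w_j+b_k\le w(Q)+w_j+b_j$.

In case (L3), use $Pk$. If $i=j$, then (L1) holds. Otherwise (L3) holds with $i$ in place of $k$, because
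$$M(Pki)=\max\{M(Pk),\ w(Q)+w_j+a_i\}\le M(Qi).$$

Repeating this step proves (ii), also along chains of pairs. Continuing to complete sequences, for which only (L1) is possible, proves (i). The lexicographic condition gives antisymmetry and (iii).

By (ii), the ancestors of a minimal node are minimal. The lower bound test is inactive on non-bottom nodes under breadth-first search. Hence all minimal nodes of a depth are generated before any node of that depth is tested. Every other node of that depth is dominated by one of them. □

By (L1) and Johnson's theorem, minimal nodes are sorted. Call a sorted sequence *exceptional* if it can be written as $\sigma\rho$, where $\rho$ consists of late jobs and may be empty,
$$w(\sigma)>-1,\qquad w(\rho)<1, \tag{6.1}$$
and one of the following holds.

(E1) For some early job $j$, the sequence $\sigma$ consists of all jobs preceding $j$, and $b_i<a_j$ for every job $i$ of $\rho$.

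(E2) $J(\sigma)=N\cup I$ for an ideal $I$.

**Lemma 6.2.** In the uniform model, every minimal node is a prefix of the sorted order of $N$, or has job set $N\cup I$ for an ideal $I$, or is exceptional.

**Proof:** Let $Q$ be a minimal node of neither of the first two kinds. We find a decomposition $Q=\sigma\rho$ of type (E1) or (E2), and a job $j$, such that
$$w(\sigma)+a_j>M(Q). \tag{6.2}$$
This implies (6.1), since $a_j\le1$ and $M(Q)\ge\max\{0,w(Q)\}$.

Suppose first that $Q$ omits an early job, and let $j$ be the first one. Write $Q=\sigma\rho$, where $\sigma$ consists of the jobs preceding $j$. Then $\rho$ is nonempty, say $\rho=\rho'k$. The node $P=\sigma j\rho'$ lexicographically precedes $Q$, and
$$M(Pk)\le\max\{M(Q),\ w(\sigma)+a_j\}.$$
Since (L3) must fail, (6.2) follows. The first job $i$ of $\rho$ then has $a_i<a_j$, so it is late. Hence all jobs of $\rho$ are late. Comparing their terms with (6.2) gives $b_i<a_j$ for each of them.

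Suppose next that $Q$ contains $N$. Let $k$ be its first late job such that $j\unlhd k$ for some omitted job $j$. Write $Q=\sigma\rho$, where $\rho$ begins with $k$. By the choice of $k$, the late jobs of $\sigma$ form an ideal. Form $P$ by deleting $k$ and inserting $j$ in its sorted position. It lexicographically precedes $Q$.

The terms before $j$ are unchanged, and those of the remaining jobs of $\rho$ do not increase. The terms of $j$ and of the jobs of $\sigma$ after it are at most $w(\sigma)+w_j+b_j=w(\sigma)+a_j$. Since (L2) must fail, (6.2) follows again. □

To count exceptional sequences we use a tail estimate. Let $H$ be a region of processing times such that a random job has $\mathbf E[w\mathbf 1_H]\le-\mu$, where $0<\mu\le1$. Hoeffding's lemma [5] states that $\mathbf Ee^{\mu\xi}\le e^{\mu\mathbf E\xi+\mu^2/2}$ for a variable $\xi\in[-1,1]$. For $m$ independent jobs, it gives
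$$\Pr\{w(\text{jobs lying in }H)>-t\}\le e^{\mu t-\mu^2m/2}. \tag{6.3}$$

**Lemma 6.3.** In the uniform model, the mean number of exceptional sequences is $O(e^{\sqrt n/2})$.

**Proof:** Put
$$\beta=\frac1{64},\qquad\mu=\frac{(1-\beta)\beta^2}{2},\qquad\psi(x)=\sum_{r\ge0}\frac{x^r}{(r!)^2}\le e^{2\sqrt x}.$$
A given set of $r$ jobs forms an antichain of late jobs with all $b_i\le\theta$ with probability at most $\theta^r/r!$. The same bound holds for the probability that its jobs are late, have all $b_i\le\theta$, and have total weight less than $1$. There are at most $n^r/r!$ sets of size $r$, and events concerning disjoint sets are independent.

A sequence of type (E2) is determined by two disjoint sets: $J(\rho)$, and the antichain $X$ of maximal elements of $I$. If $X$ is nonempty and all its jobs have $b_i\le\beta$, the jobs of $\rho$ also have $b_i\le\beta$. The mean number of these sequences is at most $\psi(\beta n)^2\le e^{\sqrt n/2}$.

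Otherwise, no job $k\in X$ has $w_k>1-\beta$, since a job $i\in X$ with $b_i>\beta$ would then satisfy $i\unlhd k$. Condition on the $r$ jobs of $X$ and the $s$ jobs of $\rho$. Let $H$ consist of all early points, and all late points $p$ with $p\unlhd k$ for some $k\in X$.

The complement of $H$ contains only late points. It includes the triangle $w>1-\beta$, of area $\beta^2/2$. As $\mathbf Ew=0$, we get $\mathbf E[w\mathbf 1_H]\le-\mu$. The condition $w(\sigma)>-1$ requires those of the other $n-r-s$ jobs which lie in $H$ to have total weight above $-1-r$. By (6.3), this has probability at most $e^{1+2r+2s-\mu^2n/2}$. Summing over $X$ and $J(\rho)$ gives at most
$$e^{1-\mu^2n/2}\,\psi(e^2n)^2=o(1).$$

A sequence of type (E1) is determined by $j$ and $J(\rho)$. Those with $a_j\le\beta$ contribute at most $n\psi(\beta n)\le ne^{\sqrt n/4}$. If $a_j>\beta$, then $\sigma$ consists of early jobs and includes all jobs in $H=\{w\le0,\ a\le\beta\}$. Here
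$$\mathbf E[w\mathbf 1_H]=-\int_0^\beta\frac{(1-a)^2}{2}\,da\le-\mu.$$
Applying (6.3) to the jobs other than $j$ and those of $\rho$ bounds this contribution by $ne^{2-\mu^2n/2}\psi(en)=o(1)$. □

**Theorem 6.4.** Among local algorithms with $g\le g_0$, the least possible worst-case value of $T(A)$ is $2^n-n-1$. Among level algorithms with $g\le g_0$, the least possible mean in the uniform model is
$$\mathbf EZ+O(e^{\sqrt n/2})=\left(\tfrac12+o(1)\right)e^{\sqrt n-1/8}.$$
Algorithm $A^*$ attains both bounds.

**Proof:** Since $A^*$ decomposes only sorted nodes, it decomposes at most one node for each job set of size at most $n-2$. Theorem 4.1 gives the converse. The second assertion follows from Theorem 5.2 and Lemmas 5.3 and 6.1–6.3. □

Lemma 6.3 also lets us extend the lower bound to the machine-based function.

**Theorem 6.5.** In the uniform model, every level algorithm with $g\le g_1$ has $\bar T(n)=\Omega(n^{-2}e^{\sqrt n})$.

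**Proof:** Let $F$ be the event that $b_1<a_1<1/n$, that $b_i>1/n$ for all $i\ne1$, and that $w(J)\ge1$. Assume that $F$ occurs. In any complete sequence, the last job $i\ne1$ has term at least $w(J)-w_1+b_i>w(J)+b_1$. Hence $f(P_0)>a(J)+b_1$.

Let $S=N\cup I$ for an ideal $I$, with $1\notin S$, $w(S)\le-1$ and $|S|\le n-2$. Every term of $Q_S$ is at most $1\le w(J)$. By (5.1), the set $\mathcal C$ in the proof of Theorem 5.2 satisfies $g_1(P)\le a(J)+b_1<f(P_0)$. Thus a node with job set $S$ is decomposed.

Let $Z'$ count the antichains avoiding job $1$. On $F$, their ideals also avoid job $1$. An ideal with $w(S)>-1$ gives an exceptional sequence with $\rho$ empty. Therefore
$$\bar T(n)\ge\mathbf E[Z'\mathbf 1_F]-O(e^{\sqrt n/2}).$$
The volume calculation of Lemma 5.3 gives
$$\mathbf E[Z'\mathbf 1_F]\ge\frac1{2n^2}\sum_{r\le\sqrt n}\frac{(n-1)\cdots(n-r)\,(1-1/n)^{2r}}{(2r)!}\,p_{n,r},$$
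where $p_{n,r}$ is the probability that $n-1-r$ jobs all have $b_i>1/n$ and have total weight at least $1$. Given $b_i>1/n$, a weight has mean $-1/(2n)$. The central limit theorem thus gives $p_{n,r}\to1/(2e)$, uniformly for $r\le\sqrt n$. Each summand is consequently at least a constant times $n^r/(2r)!$, and the sum is $\Omega(e^{\sqrt n})$. □

## 7. Dominance Test across Depths

We finally drop the requirement of equal depth. By Theorem 4.1 this does not help in the worst case. It makes the mean polynomial, although a linear bound remains impossible.

In this section we condition on which jobs are late and on their values $b_i$. Their weights are then independent, with $w_i$ uniform on $(0,1-b_i)$.

**Theorem 7.1.** In the uniform model, every local algorithm with $g\le g_0$ has $T(A)=\Omega(n^2/\log n)$ with probability tending to one.

**Proof:** Let $(P,Q)$ belong to the rule, and apply Lemma 3.2 with $V=J(P)\cup J(Q)$. For large $y$, equality holds in (3.2). Hence the late jobs of $P$ weigh no more in total than those of $Q$.

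Moreover, if all late jobs of $Q$ have $b_i\ge y$, the same is true of $P$. Indeed, (3.2) gives $\Phi_{V-J(P)}(y)\ge y$, while a late job $j$ of $P$ with $b_j<y$ would give
$$\Phi_{V-J(Q)}(y)\le\max\{y-w_j,\ b_j\}<y.$$
Both conclusions extend along chains to all pairs with $PDQ$.

Number the late jobs with $b_i>1/2$ as $1,\dots,h$ in sorted order. For $t\le h$ and $0\le v<w([t])$, let $\mathcal C_{t,v}$ consist of the nodes whose late jobs lie in $[t]$ and weigh at most $v$. It satisfies condition (a) of Lemma 3.1.

By the law of large numbers, with probability tending to one,
$$w([h])=\left(\tfrac1{48}+o(1)\right)n,\qquad b(\text{other late jobs})=\left(\tfrac1{12}+o(1)\right)n,\qquad\sum_{t\le h}w([t])=\Omega(n^2).$$
Then $\mathcal C_{t,v}$ has no bottom node, and its nodes satisfy
$$g_0(P)\le b(P)+w([h])+1<b(J)\le f(P_0).$$

Lemma 3.1 supplies a decomposed node whose set $S\subsetneq[t]$ of late jobs satisfies $w(S)\le v<w(S)+w_i$ for all $i\in[t]-S$. Put $\ell=\max S$, or $\ell=0$ if $S$ is empty. Then
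$$0\le v-w(S)<m_{\ell,t},\qquad\text{where }m_{\ell,t}=\min\{1,w_{\ell+1},\dots,w_t\}.$$
So for each $t\ge\ell$, one node can serve only an interval of values $v$ of length $m_{\ell,t}$. Hence
$$\sum_{t\le h}w([t])\le T(A)\,\max_\ell\sum_{t=\ell}^hm_{\ell,t}. \tag{7.1}$$

Given the earlier weights, the mean of $m_{\ell,t+1}$ is at most $m_{\ell,t}(1-m_{\ell,t}/2)$. Thus
$$Y_{\ell,t}=m_{\ell,t}\exp\Big(\tfrac12\sum_{s=\ell}^{t-1}m_{\ell,s}\Big)$$
has mean at most $1$. By Markov's inequality, all $Y_{\ell,t}\le n^3$ with probability $1-O(1/n)$. For each $\ell$, apply this to the last $t$ with $m_{\ell,t}\ge1/n$. The summands before $t$ total at most $8\ln n$, and the rest total at most $2$. The theorem follows from (7.1). □

For the upper bound, let $R^\dagger$ consist of the pairs $(\sigma j,\ \sigma\tau\rho)$ such that $\tau$ is nonempty, $j\prec i$ for every job $i$ of $\tau$, and one of the following holds.

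(U1) $\rho$ begins with $j$.

(U2) $M(\sigma j)\le M(\sigma\tau)$, and either $j$ is early or $w_j\le w(\tau)$.

Here $\sigma$ and $\rho$ may be empty. Condition (U2) exchanges one job for a whole block, which is the source of the gain.

**Lemma 7.2.** The rule $R^\dagger$ is valid. Under any search function, no second member of a pair in $R^\dagger$ is decomposed.

**Proof:** In case (U1), sorting the block $\tau j$ puts $j$ first. By Johnson's theorem this does not increase $M$, which proves (i).

In case (U2), let $\sigma\tau\rho_1j\rho_2$ be an optimal completion of $\sigma\tau$. If $j$ is early, replace it by $\sigma j\tau\rho_1\rho_2$. The new term of $j$ is at most $M(\sigma\tau)$, and no other term increases.

If $j$ is late, use $\sigma j\rho_1\tau\rho_2$. The new term of $j$ is again at most $M(\sigma\tau)$, and the terms of $\rho_1$ and $\rho_2$ do not increase. The jobs of $\tau$ are late with $b_i\le b_j$, so their new terms are at most the old term of $j$. In both cases $f(\sigma j)\le f(\sigma\tau)\le f(\sigma\tau\rho)$.

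For $P\ne Q$, condition (ii) holds with $P'=P$, because $\rho$ may be extended. For (iii), number the tree in postorder, taking sons in the order $\prec$. Every arc then leads to a smaller number. Finally, $\sigma j$ is generated when $\sigma$ is decomposed, which happens before $\sigma\tau\rho$ can be tested. □

**Theorem 7.3.** In the uniform model, an algorithm using $R^\dagger$ has $\bar T(n)=O(n^2)$, for any $g$ and any search function.

**Proof:** By (U1), every decomposed node $Q$ is sorted. At most $n$ of them are prefixes of the sorted order of $J$. For any other, let $j$ be the first job omitted. Write $Q=\sigma\tau$, where $\sigma$ consists of all jobs preceding $j$, and put
$$x=M(Q)-w(\sigma),\qquad y=w(\tau),\qquad u=\min\{a_j,b_j\}.$$
Since (U2) fails,
$$x<a_j,\qquad\text{or}\qquad j\text{ is late and }y<w_j. \tag{7.2}$$
Call the late jobs with $b_i<u$ the *candidates*, and number them $1,\dots,L$ in sorted order. Every job of $\tau$ is a candidate. For late $j$ this follows from sortedness. For early $j$ it follows from $x<a_j$, as in Lemma 6.2.

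Let $c$ be the weight of the jobs of $\tau$ preceding a candidate $i$. Then $i$ belongs to $\tau$ if and only if
$$c+a_i\le x\quad\text{and}\quad c+w_i\le y. \tag{7.3}$$
Necessity is clear. If an omitted candidate satisfied (7.3), some job of $\tau$ would follow it, and (U2) would apply. Thus $\tau$ is the outcome of a greedy scan with parameters $x,y$.

Condition on $j$, on the data of the other non-candidates, and on the values $b_i$ of the candidates. We first count the outcomes of a scan which uses only one of the two tests. At each stage, the parameter values giving the same outcome so far form an interval. Job $i$ can split this interval only if it contains the corresponding point $c+a_i$ or $c+w_i$. Given the past, this point has density at most $1/(1-b_i)$.

For the first test with $x\in[0,1]$, splits occur only in $[b_i,1]$. For the second test, suppose that the parameter is confined to a fixed interval whose length is at most $1-b_i$ for every scanned job. In either case each job causes at most one split on average. A scan of $m$ jobs therefore has at most $m+1$ outcomes on average.

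*Case $x\ge1$.* By (7.2), $j$ is late and $0\le y<w_j\le1-u$. The second test in (7.3) then implies the first. There are on average at most $L+1\le n$ outcomes for each $j$, and so at most $n^2$ in total.

*Case $x<1$.* Here $0\le y\le x<1$ and $w(\sigma)>-1$. The candidates with $x-b_i\le y$ form an initial segment $1,\dots,t$, on which only the first test matters. On the remaining candidates, if any, only the second test matters, and its residual parameter lies in $[0,1-b_{t+1}]$. For fixed $t$, the numbers of possible outcomes of these two scans depend on disjoint sets of weights and are independent. Summing over $t$ gives at most $(L+1)^3$ outcomes on average.

It remains to average $(L+1)^3$ over the event $w(\sigma)>-1$. Condition now only on $j$, and let $H$ be the region of processing times preceding $j$. Whether $j$ is early or late,
$$\mathbf E[w\mathbf 1_H]=-\int_0^u\frac{(1-s)^2}{2}\,ds\le-\frac u6.$$
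By (6.3), $\Pr\{w(\sigma)>-1\}\le e^{1-(n-1)u^2/72}$. The variable $L$ is binomial with mean at most $nu$, so $\mathbf E(L+1)^6=O((1+nu)^6)$. The density of $u$ is at most $2$. By the Cauchy–Schwarz inequality, the contribution of this case, summed over $j$, is
$$O\left(n\int_0^1(1+nu)^3e^{-(n-1)u^2/144}\,du\right)=O(n^2).\qquad\square$$

Whether the factor $\log n$ between Theorems 7.1 and 7.3 can be removed is left open.

## References

1. Alekhnovich, M., Borodin, A., Buresh-Oppenheim, J., Impagliazzo, R., Magen, A., and Pitassi, T.: Toward a Model for Backtracking and Dynamic Programming. *Computational Complexity*, Vol. 20 (2011), pp. 679-740.
2. Beier, R., Röglin, H., and Vöcking, B.: The Smoothed Number of Pareto Optimal Solutions in Bicriteria Integer Optimization. *Proc. 12th IPCO* (2007), pp. 53-67.
3. Chvátal, V.: Hard Knapsack Problems. *Operations Research*, Vol. 28 (1980), pp. 1402-1411.
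4. Held, M., and Karp, R.M.: A Dynamic Programming Approach to Sequencing Problems. *Journal of SIAM*, Vol. 10 (1962), pp. 196-210.
5. Hoeffding, W.: Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, Vol. 58 (1963), pp. 13-30.
6. Ibaraki, T.: On the Computational Efficiency of Branch-and-Bound Algorithms. *Journal of the Operations Research Society of Japan*, Vol. 20, No. 1 (1977).
7. Ibaraki, T.: The Power of Dominance Relations in Branch-and-Bound Algorithms. *Journal of the ACM*, Vol. 24 (1977), pp. 264-279.
8. Ignall, E., and Schrage, L.: Application of the Branch and Bound Technique to Some Flow-Shop Scheduling Problems. *Operations Research*, Vol. 13 (1965), pp. 400-412.
9. Johnson, S.M.: Optimal Two- and Three-Stage Production Schedules with Setup Times Included. *Naval Research Logistics Quarterly*, Vol. 1 (1954), pp. 61-68.
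10. Kohler, W.H., and Steiglitz, K.: Characterization and Theoretical Comparison of Branch-and-Bound Algorithms for Permutation Problems. *Journal of the ACM*, Vol. 21 (1974), pp. 140-156.
11. Lifschitz, V., and Pittel, B.: The Number of Increasing Subsequences of the Random Permutation. *Journal of Combinatorial Theory, Series A*, Vol. 31 (1981), pp. 1-20.
12. Shang, L., Lenté, C., Liedloff, M., and T'Kindt, V.: Exact Exponential Algorithms for 3-Machine Flowshop Scheduling Problems. *Journal of Scheduling*, Vol. 21 (2018), pp. 227-233.
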